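# How Many Best Solutions Are Needed to Meet Side Constraints in Smoothed Resource Allocation and Matroid Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A classical way to handle side constraints is to rank the solutions of an easier problem and search among the $K$ best. A bound on the required $K$ is proved for randomly perturbed data. Let $d$ cost functions be given on a set of integer vectors in $[0,N]^n$. Assume that all their nonnegative combinations are M-convex, as in convex resource allocation and in every matroid, and that an exchange alters each cost by at most one. Add to each cost an independent linear Gaussian term of standard deviation $\sigma\le 1$. For fixed $d$, with probability at least $1-\varepsilon$, every Pareto optimal solution is among the
$$K=(nN/\sigma\varepsilon)^{O(1)}\exp\big(O(\sqrt{\log n}/\sigma)\big)$$
best solutions of a weighted sum whose weights come from a fixed grid of size $(nN/\sigma\varepsilon)^{O(1)}$. Ranking then solves the problem with $d-1$ side constraints exactly, and certifies its answer, for all right-hand sides at once. The time is polynomial in $n$, $N$, and $1/\varepsilon$ if $\sigma=\Omega(1/\sqrt{\log n})$. For $d=2$ and $n^{-1/10}\le\sigma\le 1/(10\sqrt{\log n})$, the exponent $\sqrt{\log n}/\sigma$ is shown to be optimal up to a constant factor.

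**KEY WORDS AND PHRASES:** resource allocation problem, K best solutions, side constraints, M-convex functions, smoothed analysis

## 1. *Introduction*

We study the following problem with $d-1$ side constraints:
$$P:\quad\text{minimize } z_1(x)\qquad\text{subject to } x\in X\ \text{ and }\ z_k(x)\le b_k,\quad k=2,\dots,d. \tag{1.1}$$
In the basic example, $X$ consists of the nonnegative integer vectors with $\sum_i x_i=N$, and every $z_k$ is a sum of convex functions of one variable. We also allow $X$ to be the set of bases of an arbitrary matroid or integer polymatroid, and one of the costs to be an arbitrary M-convex function. Without side constraints these problems are easy. With one side constraint they are NP-hard.

Katoh, Ibaraki, and Mine [13] designed their algorithm for the $K$ best resource allocations with (1.1) in mind: one drops the side constraints, ranks the solutions, and waits for a feasible one. In the Lagrangian form of this method, one ranks by a weighted sum $\lambda\cdot z$ of the objective and the constraints. This form was used by Handler and Zang [12] for paths, and it is used to compute Pareto sets (e.g., [21]). Much is known about the time needed per ranked solution [13, 14]. Whether the method is efficient, however, depends on how large $K$ must be.

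The closest earlier answers concern linear costs on the full cube $X=\{0,1\}^n$ with random data. Dyer and Frieze [10] treated uniform coefficients, Borst et al. [4] centered Gaussian coefficients, and Borst, Dadush, and Mikulincer [5] centered log-concave and certain discrete ones. Dey, Dubey, and Molinaro [8] turned such counts of nearly optimal solutions into bounds for branch-and-bound. These arguments repair a fractional optimum by flipping variables independently, which matroid constraints do not permit.

A second line of work uses smoothed analysis [20], in which arbitrary data are randomly perturbed. The number of Pareto optima is then polynomial for fixed $d$ [7, 17], but this does not bound their ranks. The general smoothed algorithms [3, 17, 18] rest on pseudopolynomial algorithms for the constrained problem. For matroids given by an oracle, no such algorithm exists [9].

In this paper we bound $K$ in the smoothed model. We assume that all nonnegative combinations of the costs are M-convex, that an exchange alters each unperturbed cost by at most one, and that all $d$ costs receive independent linear Gaussian perturbations of standard deviation $\sigma\le1$. We prove that, with probability at least $1-\varepsilon$, the following alternative holds for every $p\in\mathbb R^d$ simultaneously:

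*Either some solution has $z(x)<p$ in every component, or there is a nonzero $\lambda\ge0$ such that at most $K$ solutions have $\lambda\cdot z(x)\le\lambda\cdot p$.*

Here $\lambda$ belongs to a grid fixed in advance, and
$$\log K=O\Big(d^2\log\frac{dnN}{\sigma\varepsilon}+\frac{d^{3/2}\sqrt{\log n}}{\sigma}\Big). \tag{1.2}$$
Thus the separation theorem of convex programming holds for these discrete problems with at most $K$ exceptions.

For fixed $d$ and $\sigma=\Omega(1/\sqrt{\log n})$, it follows that ranking solves $P$ and finds the entire Pareto set in time polynomial in $n$, $N$, and $1/\varepsilon$, with probability at least $1-\varepsilon$. This includes matroids given by an oracle, for which $N=1$. The dependence on $N$ is pseudopolynomial, and we do not claim that the optimal multiplier of the Lagrangian dual is a suitable $\lambda$.

Section 2 collects facts about exchanges. Section 3 states the main theorem and the algorithm. Sections 4 and 5 develop two tools, an entropy bound for M-convex functions and a random subset sum theorem for arbitrary sets of integer vectors. Section 6 combines them. Section 7 gives the lower bound.

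## 2. *Definitions and Basic Properties*

Throughout, $n,d\ge2$, $N\ge1$, and $X\subseteq\{0,\dots,N\}^n$ is nonempty. Elements of $X$ are called *solutions*. Logarithms are natural, $|u|$ is the Euclidean norm of a vector $u$, and inequalities between vectors hold in every component. Put $\Theta=\{\theta\in\mathbb R^d_+:\sum_k\theta_k=1\}$.

An *exchange* replaces $x$ by $x-e_i+e_j$. A function $\phi:X\to\mathbb R$, taken to be $+\infty$ outside $X$, is *M-convex* [16] if, for all $x,y\in X$ and each $i$ with $x_i>y_i$, there is a $j$ with $x_j<y_j$ and
$$\phi(x)+\phi(y)\ge\phi(x-e_i+e_j)+\phi(y+e_i-e_j). \tag{2.1}$$
A map $f=(f_1,\dots,f_d):X\to\mathbb R^d$ is *admissible* if it has the following properties.

(A1) $\theta\cdot f$ is M-convex for every $\theta\in\mathbb R^d_+$.

(A2) $\|f(x)-f(y)\|_\infty\le1$ whenever $x,y\in X$ differ by an exchange.

The *perturbed costs* are
$$z(x)=f(x)+\sigma Gx,\qquad 0<\sigma\le1, \tag{2.2}$$
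where $G$ is a $d\times n$ matrix of independent standard normal variables. A point $p\in\mathbb R^d$ is *undominated* if no solution has $z(x)<p$. In particular, $z(x)$ is undominated if $x$ is Pareto optimal.

LEMMA 2.1 (see [13, 16]). *Let $\phi$ be M-convex.*

(1) *The sum of $\phi$ and a separable convex function is M-convex. In particular, $z$ satisfies* (A1) *if $f$ does.*

(2) *Any $x,y\in X$ are joined within $X$ by $\|x-y\|_1/2$ exchanges. Two minimizers of $\phi$ are so joined through minimizers.*

(3) *If $x$ is a best solution in a box that contains another solution, then a second best solution in the box is one exchange away from $x$.*

PROOF. Separable convex functions satisfy (2.1) for every eligible pair $i,j$, which gives (1). Repeated use of (2.1) gives (2). For (3), let $y$ be second best. Both new points in (2.1) lie in the box, and $\phi(y+e_i-e_j)\ge\phi(x)$. Hence $\phi(x-e_i+e_j)\le\phi(y)$. □

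LEMMA 2.2. *If $\phi$ is M-convex, $s>0$, and $t\ge\min\phi+nNs$, then*
$$|\{x:\phi(x)\le t+s\}|\le n^2\,|\{x:\phi(x)\le t\}|.$$

PROOF. Suppose no exchange at $x$ decreases $\phi$ by more than $s$. Induction with (2.1) gives $\phi(y)\ge\phi(x)-s\|x-y\|_1/2$ for all $y$, so $\phi(x)\le t$. Every point counted on the left is therefore equal to, or one exchange away from, a point counted on the right. □

The next lemma is closely related to Shioura's results on minimization in an $\ell_1$-ball [19].

LEMMA 2.3. *Let $\phi$ be M-convex and $x\in X$. Let $\nu$ be a probability distribution on $X$ with $E_\nu\|\cdot-x\|_1\le r$. Then some $y\in X$ satisfies $\|y-x\|_1\le r+2$ and $\phi(y)\le E_\nu\phi$.*

PROOF. Let $t\ge0$ be least such that the M-convex function $\phi+t\|\cdot-x\|_1$ has a minimizer within distance $r$ of $x$. If $t=0$, take that minimizer. Otherwise, by approaching $t$ from below, we see that there is also a minimizer at distance greater than $r$. Lemma 2.1(2) gives a minimizer $y$ with $r\le\|y-x\|_1\le r+2$. Then $\phi(y)+tr\le E_\nu\phi+tr$. □

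LEMMA 2.4 [6]. *Let $X\subseteq\{0,1\}^n$ and let $\phi$ be M-convex. The distribution proportional to $e^{-\phi(x)}$ satisfies $\operatorname{Cov}(x)\preceq I$.*

PROOF. Brändén and Huh [6, Theorems 3.14 and 2.30] prove that the polynomial $\sum_xe^{-\phi(x)}\prod_it_i^{x_i}$ is log-concave on the positive orthant. The Hessian of its logarithm at $\mathbf 1$ is $\operatorname{Cov}(x)-\operatorname{diag}(Ex)$. □

## 3. *The Main Theorem and the Algorithm*

For a positive integer $q$, let $W_q$ be the set of vectors $\lambda\ge0$ whose components are multiples of $1/q$ and which satisfy $1/2\le\|\lambda\|_1\le1$.

THEOREM 3.1. *Let $f$ be admissible, let $z$ be given by* (2.2), *and let $0<\varepsilon\le1/2$. Put $L=\log(dnN/\sigma\varepsilon)$. There are integers*
$$q=\exp(O(dL)),\qquad K=\exp\big(O(d^2L+d^{3/2}\sqrt{\log n}/\sigma)\big),$$
*depending only on $n,N,d,\sigma,\varepsilon$, such that the following holds with probability at least $1-\varepsilon$. For every undominated $p\in\mathbb R^d$ there is a $\lambda\in W_q$ with*
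$$|\{x\in X:\lambda\cdot z(x)\le\lambda\cdot p\}|\le K. \tag{3.1}$$
*The implied constants are absolute.*

For the algorithm, assume that one solution is given. An arithmetic operation on reals, a membership test for $X$, and an evaluation of one $z_k$ each count as one step. Let $T^*$ be the time to minimize one weighted sum, which is polynomial in $n$, $d$, and $\log(2N)$ [16, Ch. 10].

```
    Procedure RANK(z, b, q, K);
    begin
1       for each λ in W_q do list the K + 1 best solutions for λ·z
            (all solutions, if there are at most K);
2       if some listed solution satisfies the side constraints
            then x* ← such a solution with least z_1;  v ← z_1(x*)
3           else x* ← "infeasible";  v ← an upper bound for z_1 on X;
4       p ← (v, b_2, ..., b_d);
5       if |X| ≤ K, or for some λ the (K + 1)st value exceeds λ·p
            then return x*
6           else return RANK(z, b, q, 2K)
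    end RANK;
```

At line 3 one may use $z_1(x)+nN(1+2\sigma\max|G_{ki}|)$ for any $x\in X$.

THEOREM 3.2. *RANK always solves $P$ correctly. Under the assumptions and with the parameters of Theorem* 3.1, *the following hold with probability at least $1-\varepsilon$.*

(1) *Line* 1 *lists every Pareto optimal solution.*

(2) *For every $b$, RANK stops in its first round, after $O\big(|W_q|(T^*+K(dn^2+\log K))\big)$ steps.*

PROOF. If the test at line 5 succeeds, every $x$ with $z(x)\le p$ has been listed, so the answer is correct. The test succeeds once $K\ge|X|$.

Suppose the conclusion of Theorem 3.1 holds. Applying (3.1) to $p=z(x)$ proves (1). A feasible instance of $P$ has an optimum that is Pareto optimal. The point $p$ at line 4 is therefore undominated, whether or not $P$ is feasible, and (3.1) makes the test succeed.

Line 1 uses the partition scheme of [13, 14]. Maintain disjoint boxes, each with its best solution and its second best, if any. Output the best of the second best solutions, and split its box along a coordinate separating it from the best solution of that box. By Lemma 2.1(3), each output takes $O(dn^2+\log K)$ steps. □

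The proof of Theorem 3.1 proceeds as follows. We choose a halfspace near $p$ by minimizing an exponential sum, whose value $V$ bounds the number of solutions in the halfspace. Section 4 shows that, up to a polynomial factor, $V$ of these solutions have costs close to the empty orthant below $p$. Section 5 shows that Gaussian noise allows only about $V^{1-\kappa}$ of them to lie beside an empty ball, where $\kappa>0$ is a constant. Hence $V$ is small.

## 4. *An Entropy Bound for M-Convex Functions*

In this section $z$ is any map satisfying (A1), and $p$ satisfies
$$\theta\cdot p>\min_x\theta\cdot z(x)\qquad\text{for all }\theta\in\Theta. \tag{4.1}$$
Define
$$V=\min_{\theta\ge0}\sum_{x\in X}e^{-\theta\cdot(z(x)-p)},\qquad r(x)=\min\{E_\nu\|\cdot-x\|_1:E_\nu z\le p\}, \tag{4.2}$$
where $\nu$ ranges over distributions on $X$. By (4.1), the sum tends to infinity with $\theta$, so the first minimum is attained. By (4.1) and separation, some $\nu$ has $E_\nu z\le p$.

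The number $\log V$ is the largest entropy of such a $\nu$. Entropy bounds of this kind are familiar in counting [1, 2]. We need a lower bound that loses only a polynomial factor. The Gaussian tilting used to obtain it is inspired by Eldan's stochastic localization [11].

LEMMA 4.1. *If $X\subseteq\{0,1\}^n$, then $\sum_xn^{-2r(x)}\ge e^{-1}n^{-12d}\,V$.*

PROOF. Put $\xi(x)=2x-\mathbf 1$. For $w\in\mathbb R^n$ let
$$Z(w,\theta)=\sum_xe^{w\cdot\xi(x)-\theta\cdot(z(x)-p)},\qquad V(w)=\min_{\theta\ge0}Z(w,\theta).$$
Let $w_t$ be normal with mean zero and covariance $tI$. We estimate $EV(w_t)$ from both sides.

*Lower bound.* For $\zeta>0$ put
$$\Psi(w)=\min_{\theta>0}\Big(\log Z(w,\theta)+\zeta\sum_k1/\theta_k\Big).$$
The minimum is attained, and the Hessian in $\theta$ is positive definite. Thus $\Psi$ is smooth, by the implicit function theorem.

Consider the distribution proportional to the terms of $Z$ at the minimizing $\theta$. Let $\bar\xi$ and $\Sigma$ be the mean and covariance of $\xi$ under it. Then $\nabla\Psi=\bar\xi$. Also $\nabla^2\Psi$ is the Schur complement of the $\theta$-block in the joint Hessian, which is positive semidefinite. Hence
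$$\nabla^2\Psi=\Sigma-\Pi,\qquad 0\preceq\Pi\preceq\Sigma,\qquad\operatorname{rank}\Pi\le d.$$
By (A1) and Lemma 2.4, $\Sigma\preceq4I$, so $\operatorname{tr}\Pi\le4d$. Since $\operatorname{tr}\Sigma+|\bar\xi|^2=n$, the Laplacian satisfies
$$\Delta e^\Psi=(n-\operatorname{tr}\Pi)\,e^\Psi\ge(n-4d)\,e^\Psi.$$
The first two derivatives of $\Psi$ are bounded, so $\frac{d}{dt}Ee^{\Psi(w_t)}=\frac12E\,\Delta e^{\Psi}(w_t)$. As $\zeta\downarrow0$, $e^{\Psi(w)}$ decreases to $V(w)$. We obtain
$$EV(w_t)\ge e^{(n-4d)t/2}\,V. \tag{4.3}$$

*Upper bound.* Fix $w$. Let $\theta\ge0$ minimize $Z(w,\cdot)$, and let $\nu$ be proportional to the terms of $Z(w,\theta)$. The optimality conditions are $E_\nu z\le p$ and $\theta\cdot(E_\nu z-p)=0$. Thus $\log V(w)=H(\nu)+w\cdot E_\nu\xi$, where $H$ denotes entropy.

Jensen's inequality gives $H(\nu)+E_\nu\psi\le\log\sum_ye^{\psi(y)}$ for every function $\psi$. Consequently, for every $x\in X$ and $\alpha>0$,
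$$\frac{V(w)}{Z(w,0)}\le e^{-\alpha r(x)}\sum_y\frac{e^{w\cdot\xi(y)}}{Z(w,0)}\,e^{\alpha\|y-x\|_1}.$$
The fraction inside the sum is at most $1$ and at most $e^{w\cdot(\xi(y)-\xi(x))}$. It is therefore at most their geometric mean. Multiplying by $e^{w\cdot\xi(x)}$ and summing over $x$, we get
$$V(w)\le\sum_xe^{-\alpha r(x)}\sum_ye^{w\cdot(\xi(x)+\xi(y))/2+\alpha\|y-x\|_1}.$$
The vector $(\xi(x)+\xi(y))/2$ has squared length $n-\|y-x\|_1$. Hence
$$EV(w_t)\le e^{nt/2}\,(1+e^{\alpha-t/2})^n\sum_xe^{-\alpha r(x)}. \tag{4.4}$$
Compare (4.3) and (4.4) for $\alpha=2\log n$ and $t=6\log n$. □

LEMMA 4.2. *For general $X$, put $\bar n=4n^2N^2$. Then $\sum_x\bar n^{-2r(x)}\ge\bar n^{-12d}\,V/6$.*

PROOF. Let $M=2nN^2$. For a 0-1 vector $y$ with coordinates $(i,a)$, $1\le i\le n$, $1\le a\le2M$, put $\pi(y)_i=\sum_ay_{ia}-M$. Consider $z\circ\pi$ on $\pi^{-1}(X)\subseteq\{0,1\}^{\bar n}$.

This map satisfies (A1). Indeed, suppose $y_{ia}>y'_{ia}$. If $\pi(y)_i\le\pi(y')_i$, there is an exchange within block $i$ that changes neither projection. Otherwise, apply (2.1) to the projections, and choose in the resulting block $j$ a coordinate where $y'$ exceeds $y$.

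The fiber over $x$ has $\prod_i\binom{2M}{M+x_i}$ elements. Since
$$\binom{2M}{M+k}\Big/\binom{2M}{M}=\prod_{j=1}^k\frac{M-j+1}{M+j}\ge1-\frac{k^2}M,$$
every fiber has between $\omega/2$ and $\omega$ elements, where $\omega=\binom{2M}{M}^n$. The lifted value of $V$ is thus at least $\omega V/2$. As $\pi$ does not increase $\ell_1$-distances, the lifted value of $r(y)$ is at least $r(\pi(y))$. Apply Lemma 4.1 and use $2e<6$. □

THEOREM 4.3. *Under* (A1) *and* (4.1) *there is a $\theta\in\Theta$ with the following properties.*

(1) *At most $V$ solutions satisfy $\theta\cdot z(y)\le\theta\cdot p$.*

(2) *For at least $\bar n^{-28d}\,V$ solutions $y$ there is a distribution $\nu$ on $X$ with*
$$E_\nu z\le p,\qquad\theta\cdot z(y)\le\theta\cdot E_\nu z,\qquad E_\nu\|\cdot-y\|_1\le30d. \tag{4.5}$$

PROOF. Normalize a minimizer in (4.2) to obtain $\theta$. If that minimizer is zero, then $V=|X|$ and any $\theta\in\Theta$ may be used. Part (1) follows.

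An $\ell_1$-ball of integer radius $k$ about an integer point contains at most $(2n+1)^k\le\bar n^k$ integer points. By (1) and Lemma 2.3, at most $\bar n^{k+2}V$ solutions have $r(x)\le k$.

Put $r_0=12d+5$. The solutions with $r(x)>r_0$ contribute at most
$$\sum_{k\ge r_0}\bar n^{k+3}\,V\,\bar n^{-2k}\le2\,\bar n^{-12d-2}\,V$$
to the sum in Lemma 4.2. Since $\bar n\ge16$, at least $\bar n^{-12d-1}V$ solutions have $r(x)\le r_0$.

For each such $x$, take $\nu$ attaining $r(x)$ and apply Lemma 2.3 to $\theta\cdot z$. The resulting $y$ satisfies (4.5), because $2r_0+2\le30d$. Each $y$ arises from at most $\bar n^{r_0+2}$ points $x$, and $(12d+1)+(r_0+2)\le28d$. □

## 5. *Random Sums over an Arbitrary Set of Integer Vectors*

5.1 STATEMENT OF THE RESULT. The subset sums of a few random numbers fill an interval densely [15]. We need a statement of this kind when only an arbitrary family of sums is allowed. As in Lueker's argument [15], we treat one random summand at a time. No exchange property is used in this section.

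Let $B\subset\mathbb Z^n$ be finite, let $c_x\in\mathbb R^m$ be arbitrary, and put
$$Y_x=c_x+\sum_ix_ig_i,\qquad x\in B,$$
where the $g_i$ are independent standard normal vectors in $\mathbb R^m$. Let $Q=[-\delta/2,\delta/2]^m$ with $\delta>0$. For a displacement $u\in\mathbb R^m$, define
$$C_B(p)=|\{x\in B:Y_x\in p+Q\}|,\qquad h_B(p)=\mathbf 1[C_B(p+u)=0],\qquad F_B=C_Bh_B.$$
Thus $F_B$ counts the points of a cell when the displaced cell is empty. For random functions we use
$$\langle\phi,\psi\rangle=\delta^{-m}E\int\phi(p)\psi(p)\,dp,$$
and we write $\Phi(B,u)=\|F_B\|$ for the associated norm. Note that $\Phi(B,0)=0$, and that $F_{B\cup B'}\le F_B+F_{B'}$ for disjoint sets. The trivial bound is $\Phi(B,u)\le|B|$.

THEOREM 5.1. *There are absolute constants $0<\kappa\le1/6$ and $c>0$ such that, with $\Lambda=c\sqrt{\log n}$,*
$$\Phi(B,u)\le e\,|B|^{1-\kappa}\,e^{\Lambda|u|}$$
*for all $B$, $(c_x)$, $m$, $\delta$, and $u$.*

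5.2 SPLITTING ALONG ONE COORDINATE. Fix a coordinate $i$ and write $g=g_i$. Let $B_a=\{x\in B:x_i=a\}$ and $B_J=\bigcup_{a\in J}B_a$. Then
$$C_{B_a}(p)=C_a(p-ag),\qquad F_{B_a}(p)=F_a(p-ag),$$
where the functions $C_a$ and $F_a$ do not depend on $g$, and $\|F_a\|=\Phi(B_a,u)$.

LEMMA 5.2. *If $|v|\le1$, then*
$$\Phi(B_J,u)\le\Phi(B_J,u-v)+\Big(10\sum_{a\in J}\Phi(B_a,u)^2\Big)^{1/2}.$$

PROOF. Put $S(p)=\sum_{a\in J}F_a(p-ag)$. Since $F_{B_J}=h_{B_J}S$ and $S\le C_{B_J}$,
$$F_{B_J}(p)\le h_{B_J}(p)\,C_{B_J}(p+v)+|S(p)-S(p+v)|.$$
The first term has norm $\Phi(B_J,u-v)$. For the second, Plancherel's identity for the unitary Fourier transform gives
$$E_g\!\int|S(p)-S(p+v)|^2dp=\int|1-e^{\mathrm i\xi\cdot v}|^2\sum_{a,a'\in J}\hat F_a(\xi)\overline{\hat F_{a'}(\xi)}\,e^{-(a-a')^2|\xi|^2/2}\,d\xi.$$
The symmetric matrix $(e^{-(a-a')^2|\xi|^2/2})$ has row sums, and hence operator norm, at most $1+\sqrt{2\pi}/|\xi|$. The first factor of the integrand is at most $\min(4,|\xi|^2)$. The product of these bounds is at most $4+2\sqrt{2\pi}<10$. Now average over the other $g_j$. □

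This lemma is effective when every part $B_a$ is small. When one part $B_0$ is large, we also need the fact that the other parts fill cells that $B_0$ leaves empty. Put
$$B'=B\setminus B_0,\qquad\chi=\|F_{B_0}(1-h_{B'})\|^2.$$
Since $F_B=F_{B_0}h_{B'}+F_{B'}h_{B_0}$, we have
$$\Phi(B,u)^2\le\Phi(B_0,u)^2-\chi+2\langle F_{B_0},F_{B'}\rangle+\Phi(B',u)^2. \tag{5.1}$$

LEMMA 5.3. *For every $a\ne0$ and $v\in\mathbb R^m$,*
$$\langle F_{B_0},F_{B_a}\rangle\le\Phi(B_0,u)\,\Phi(B_a,u-v)+e^{|v|^2/2}\sqrt\chi\;\Phi(B_a,u).$$

PROOF. Let $\psi(p)=F_a(p)\,\mathbf 1[C_a(p+u-v)>0]$. Then $\|F_a-\psi\|\le\Phi(B_a,u-v)$, which accounts for the first term.

Write $h_{B'}(p;g)$ to show the dependence on $g$. If $\psi(p-ag)>0$, then $C_a(p+u-a(g+v/a))>0$, and so $h_{B'}(p;g+v/a)=0$.

Let $\gamma$ be the standard normal density, and let $E'$ average over the $g_j$ with $j\ne i$. By Cauchy–Schwarz, the square of
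$$\delta^{-m}E'\iint F_0(p)\,\psi(p-ag)\,\gamma(g)\,dg\,dp$$
is at most the product of
$$\delta^{-m}E'\iint F_0(p)^2\big(1-h_{B'}(p;g+v/a)\big)\,\gamma(g+v/a)\,dg\,dp=\chi$$
and
$$\delta^{-m}E'\iint\psi(p-ag)^2\,\frac{\gamma(g)^2}{\gamma(g+v/a)}\,dg\,dp=\|\psi\|^2e^{|v|^2/a^2}.$$
Finally, $|a|\ge1$ and $\|\psi\|\le\Phi(B_a,u)$. □

5.3 PROOF OF THEOREM 5.1. Put $\beta=10^{-5}$. We shall choose $\kappa$ sufficiently small, and then $c$ sufficiently large; in particular $\Lambda\ge2$. We prove by induction on $k$ that
$$\Phi(B,u)\le(1+1/n)^k\,|B|^{1-\kappa}e^{\Lambda|u|} \tag{5.2}$$
whenever at most $k$ coordinates are nonconstant on $B$. The case $k=n$ gives the theorem. The cases $|B|\le1$ and $u=0$ are trivial.

Split $B$ along a nonconstant coordinate. Translating $B$ shifts all the $Y_x$ by a common vector and does not change $\Phi$. We may therefore assume that $B_0$ is a largest part. Put
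$$w_a=|B_a|/|B|,\qquad\eta=1-w_0,\qquad M=(1+1/n)^{k-1}|B|^{1-\kappa}e^{\Lambda|u|}.$$
The induction hypothesis gives
$$\Phi(B_a,u-tu/|u|)\le M\,w_a^{1-\kappa}e^{-\Lambda t},\qquad0\le t\le|u|. \tag{5.3}$$
Apply Lemma 5.2 repeatedly, moving from $u$ to $0$ in unit steps, the last of which may be shorter. Since $\sqrt{10}/(1-e^{-2})<4$ and $\kappa\le1/6$, every nonempty $J$ satisfies
$$\Phi(B_J,u)\le4M\Big(\sum_{a\in J}w_a^{2-2\kappa}\Big)^{1/2}\le4M\max_{a\in J}w_a^{1/3}. \tag{5.4}$$

If $w_0\le1/64$, then (5.4) proves (5.2). If $\eta\le(4n)^{-3}$, then (5.3) and (5.4) give
$$\Phi(B,u)\le\Phi(B_0,u)+\Phi(B',u)\le(1+1/n)M.$$
Assume from now on that $w_0>1/64$ and $\eta>(4n)^{-3}$.

Put $\tau=(\beta\eta/4)^3$ and $\rho=\tau^{-\kappa}$. Call $a\ne0$ *small* if $w_a\le\tau$, and *large* otherwise. By (5.4), the union of the small parts has $\Phi\le\beta\eta M$. The large parts satisfy $\sum w_a^{1-\kappa}\le\rho\eta$. Therefore
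$$\Phi(B',u)\le(\rho+\beta)\eta M,\qquad\langle F_{B_0},F_{B'}\rangle\le w_0^{1-\kappa}(\rho+\beta)\eta M^2. \tag{5.5}$$

We derive a second bound on the inner product. Let $v$ have the direction of $u$ and length $\min(|u|,\Lambda^{-1}\log(\rho/\beta))$. Either $v=u$ or $e^{-\Lambda|v|}=\beta/\rho$. In both cases the sum of $\Phi(B_a,u-v)$ over large $a$ is at most $\beta\eta M$. Moreover,
$$\log(\rho/\beta)\le\Big(1+\frac1{3\kappa}\Big)\log\rho,\qquad\log\rho\le3\kappa\log(256n^3/\beta).$$
Hence $e^{|v|^2/2}\le\rho$ if $c$ is sufficiently large in terms of $\kappa$. Applying Lemma 5.3 to the large parts and Cauchy–Schwarz to the union of the small parts, we obtain
$$\langle F_{B_0},F_{B'}\rangle\le\rho^2\eta M\sqrt\chi+2\beta\eta M^2. \tag{5.6}$$

In (5.1), use (5.6) with weight $t\in[0,1]$ and (5.5) with weight $1-t$. Since $-\chi+2t\rho^2\eta M\sqrt\chi\le t^2\rho^4\eta^2M^2$, this gives
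$$\frac{\Phi(B,u)^2}{M^2}\le w_0^{2-2\kappa}+t^2\rho^4\eta^2+4\beta\eta+2(1-t)\,w_0^{1-\kappa}(\rho+\beta)\eta+(\rho+\beta)^2\eta^2. \tag{5.7}$$

*Case A.* Suppose $\eta\le1/2$, and take $t=1$. For sufficiently small $\kappa$, the inequalities
$$(1-\eta)^{2-2\kappa}\le1-1.4\,\eta,\qquad\rho^4\eta=(4/\beta)^{12\kappa}\eta^{1-12\kappa}\le0.6$$
hold at $\eta=1/2$. They then hold on $(0,1/2]$, by convexity and monotonicity respectively. The right side of (5.7) is at most $1-1.4\eta+0.6\eta+4\beta\eta+0.61\eta\le1$.

*Case B.* Suppose $1/2<\eta<63/64$, and take $t=w_0/\eta$. As $\kappa\to0$, the right side of (5.7) converges, uniformly on this interval, to a quantity that is at most
$$2w_0^2+2(\eta-w_0)w_0+\eta^2+9\beta=1-w_0^2+9\beta<1-10^{-4}.$$
It is therefore at most $1$ for sufficiently small $\kappa$.

In both cases the condition on $\kappa$ is absolute and does not involve $c$. This proves (5.2). □

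## 6. *Proof of the Main Theorem*

6.1 PARAMETERS. Put
$$D=1+2\sigma\sqrt{2\log(6dn/\varepsilon)},\qquad R=nND,\qquad U=60\,d^{3/2}D,$$
$$\Gamma=5dR\big(8\sqrt d\,n^2N(N+1)^{2d+1}/\sigma\big)^2,\qquad s=\frac{\varepsilon}{3\Gamma},\qquad q=\Big\lceil\frac{4dR}s\Big\rceil,\qquad\delta=\frac s{8\sqrt d}.$$
Then $q$ and $1/\delta$ are $\exp(O(dL))$, and $|W_q|\le(5dR/s)^d$.

Let $\mathcal E$ be the event that all $|G_{ki}|\le\sqrt{2\log(6dn/\varepsilon)}$. It fails with probability at most $\varepsilon/3$. On $\mathcal E$, (A2) and Lemma 2.1(2) give
$$\|z(x)-z(y)\|_\infty\le D\|x-y\|_1\le R. \tag{6.1}$$

6.2 TWO PROBABILISTIC ESTIMATES. The first is a variant of the isolation arguments in [3, 17].

LEMMA 6.1. *With probability at least $1-\varepsilon/3$, for every $\lambda\in W_q$, at most $(N+1)^{2d-1}$ solutions have $\lambda\cdot z$ within $4nNs$ of its minimum.*

PROOF. Fix $\lambda$ and put $k=2d$. We have $\lambda\cdot z(x)=\lambda\cdot f(x)+\ell\cdot x$, where the $\ell_i$ are independent with densities at most $\sqrt d/\sigma$.

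A set of affine dimension $j$ projects injectively onto some $j$ coordinates. If the assertion fails for $\lambda$, there are therefore a set $I$ of $k$ coordinates and $k+1$ nearly optimal solutions whose projections $v_0,\dots,v_k$ onto $I$ are affinely independent.

Fix $I$ and the $v_j$, and condition on $\ell_i$ for $i\notin I$. The best value among solutions with projection $v_j$ is a constant plus $\ell_I\cdot v_j$. The $k$ differences between these values and the value for $v_0$ must lie in $[-4nNs,4nNs]$. The matrix with rows $v_j-v_0$ has a nonzero integer determinant, so this has probability at most $(8nNs\sqrt d/\sigma)^k$.

There are at most $n^k(N+1)^{k(k+1)}$ choices of $I$ and the $v_j$. Summing over these and over $\lambda$ gives at most $(\Gamma s)^d\le\varepsilon/3$. □

For $\lambda\in W_q$, the *$\lambda$-slabs* are the sets
$$\{x\in X:\ j\delta\le\lambda\cdot z(x)-\min\nolimits_y\lambda\cdot z(y)<(j+1)\delta\},\qquad j=0,\dots,\lfloor R/\delta\rfloor.$$
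They cover $X$ on $\mathcal E$. Call a solution $y$ *$\lambda$-exposed* if there is a $u\perp\lambda$ with $|u|\le U$ such that the open ball of radius $s/2$ about $z(y)+u$ contains no point of $z(X)$.

LEMMA 6.2. *There is a number $A=\exp\big(O(d^2L+d^{3/2}\sqrt{\log n}/\sigma)\big)$ such that the following event has probability at most $\varepsilon/3$: $\mathcal E$ holds, and for some $\lambda\in W_q$ some $\lambda$-slab $B$ contains more than $A|B|^{1-\kappa}$ $\lambda$-exposed solutions.*

PROOF. Fix $\lambda$ and condition on $\lambda^{\mathsf T}G$. This determines the slabs. Let $\Pi$ be the orthogonal projection onto $\lambda^\perp$, identified with $\mathbb R^m$ for $m=d-1$. The matrix $\Pi G$ is independent of $\lambda^{\mathsf T}G$. Thus, on a slab $B$, the points $Y_x=\Pi z(x)/\sigma$ have the form required in Section 5.

Let $\mathcal U$ be the set of $u'\in\delta\mathbb Z^m$ with $|u'|\le U/\sigma+1$. Suppose $y\in B$ is exposed with vector $u$, and let $u'\in\mathcal U$ be nearest to $u/\sigma$. Then $C_B(p+u')=0$ for all $p\in Y_y+Q$. Otherwise some $x\in B$ would satisfy $\|Y_x-Y_y-u/\sigma\|_\infty\le3\delta/2$, and hence
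$$|z(x)-z(y)-u|\le\tfrac32\sqrt d\,\delta+\delta/|\lambda|<4\sqrt d\,\delta=s/2.$$
The number of exposed solutions in $B$ is therefore at most
$$\sum_{u'\in\mathcal U}\delta^{-m}\int C_B(p)\,\mathbf 1[C_B(p+u')=0]\,dp. \tag{6.2}$$

On $\mathcal E$, the support of $C_B$ lies in a cube of side $\sqrt dR/\sigma+\delta$. Choose $\Omega=\exp(O(d^2L))$ that bounds $|W_q|$, $|\mathcal U|$, the number of slabs, and the volume of this cube divided by $\delta^m$. By Cauchy–Schwarz and Theorem 5.1, the conditional expectation of (6.2) times the indicator of $\mathcal E$ is at most
$$e\,\Omega^{3/2}\,|B|^{1-\kappa}\,e^{\Lambda(U/\sigma+1)}.$$
Take $A=9\varepsilon^{-1}\Omega^{7/2}e^{\Lambda(U/\sigma+1)}$. Markov's inequality and a union bound over at most $\Omega^2$ pairs of a weight and a slab index prove the probability estimate. Finally,
$$\Lambda U/\sigma=O\big(d^{3/2}\sqrt{\log n}/\sigma+d^{3/2}L\big).\qquad\square$$

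6.3 PROOF OF THEOREM 3.1. With probability at least $1-\varepsilon$, the event $\mathcal E$ holds, the conclusion of Lemma 6.1 holds, and the event in Lemma 6.2 does not occur. Assume all three. The rest of the argument is deterministic.

Let $p$ be undominated. If $p_k<\min_xz_k(x)$ for some $k$, take $\lambda=e_k$. Otherwise (6.1) gives $z(x)-p\le R\mathbf 1$ for all $x$.

For $\theta\in\Theta$, let $\lambda(\theta)\in W_q$ be obtained by rounding each component down to a multiple of $1/q$. Put $p'=p-s\mathbf 1$. Since $dR/q\le s/4$, the vector $\lambda=\lambda(\theta)$ satisfies
$$|(\theta-\lambda)\cdot(z(x)-z(y))|\le s/4\qquad\text{for all }x,y\in X, \tag{6.3}$$
$$\lambda\cdot z(x)\le\lambda\cdot p\quad\Longrightarrow\quad\theta\cdot z(x)\le\theta\cdot p'+5s/4. \tag{6.4}$$

*Case A.* Some $\theta\in\Theta$ has $\theta\cdot p'<\min_x\theta\cdot z(x)+2nNs$. Take $\lambda=\lambda(\theta)$. By (6.3) and (6.4), each solution counted in (3.1) is within $2nNs+3s/2\le4nNs$ of the minimum of $\lambda\cdot z$. By Lemma 6.1 there are at most $(N+1)^{2d-1}$ of them.

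*Case B.* Every $\theta\in\Theta$ has $\theta\cdot p'\ge\min_x\theta\cdot z(x)+2nNs$. Then (4.1) holds for $p'$. Let $V$ and $\theta$ be given by Theorem 4.3 for $p'$, and take $\lambda=\lambda(\theta)$. By Theorem 4.3(1) and Lemma 2.2, the set
$$T=\{x:\theta\cdot z(x)\le\theta\cdot p'+2s\}$$
has at most $n^2V$ elements. By (6.4), it contains all solutions counted in (3.1). It remains to bound $V$.

Let $y$ and $\nu$ satisfy (4.5) for $p'$, and put $\hat p=E_\nu z$. By (6.1), $\|\hat p-z(y)\|_\infty\le30dD$. Define
$$t=\frac{\lambda\cdot(\hat p-z(y))}{\|\lambda\|_1},\qquad u=\hat p-z(y)-t\mathbf 1.$$
Then $u\perp\lambda$ and $|u|\le U$. By (4.5) and (6.3), $t\ge-s/2$. Therefore
$$z(y)+u=\hat p-t\mathbf 1\le p-(s/2)\mathbf 1.$$
Since $p$ is undominated, $y$ is $\lambda$-exposed.

We also have $\theta\cdot z(y)\le\theta\cdot p'$, so by (6.3) the slab containing $y$ lies in $T$. Theorem 4.3(2) and Lemma 6.2 now give
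$$\bar n^{-28d}\,V\le(R/\delta+1)\,A\,(n^2V)^{1-\kappa}.$$
Hence $V^\kappa\le(R/\delta+1)\,A\,n^2\,\bar n^{28d}$. Since $\kappa$ is an absolute constant, $n^2V$ has the bound asserted for $K$. □

## 7. *A Lower Bound on K*

The dependence on $\sigma$ in (1.2) is needed even for the basic resource allocation problem with linear costs and one side constraint.

THEOREM 7.1. *Let $n$ be even and $n^{-1/10}\le\sigma\le1/(10\sqrt{\log n})$. There are $N\le n$ and an admissible affine map $f=(f_1,f_2)$ on $X=\{x\in\mathbb Z^n_+:\sum_ix_i=N\}$ such that the following holds with probability tending to one as $n\to\infty$. Problem $P$ with $b_2=1/2$ has a unique optimum $x^*$, and for every nonzero $\lambda\ge0$ at least*
$$\exp\big(0.008\sqrt{\log n}/\sigma\big)$$
*solutions satisfy $\lambda\cdot z(x)<\lambda\cdot z(x^*)$.*

PROOF. Put $\ell=\sqrt{\log n}$ and $N=2\lfloor1/(10\sigma\ell)\rfloor$, so that $1/(10\sigma\ell)\le N\le n^{1/10}$. Let
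$$f_1(x)=-f_2(x)=\sum_{i\le n/2}x_i-N/2.$$
Let $i_1$ and $i_2$ minimize $G_{1i}$ in the first and second half of the indices, respectively. Call $i$ *cheap* if $G_{1i},G_{2i}\le-0.9\,\ell$. Each index is cheap independently with probability $n^{-0.81-o(1)}$. With probability tending to one,

(a) all $|G_{ki}|\le\sqrt2\,\ell$;

(b) $G_{2i_1},G_{2i_2}\ge-\ell/10$;

(c) each half contains at least $n^{0.18}$ cheap indices.

For (b), note that the second row of $G$ is independent of $i_1$ and $i_2$.

By (a), $\|z(x)-f(x)\|_\infty\le\sqrt2N\sigma\ell<1/2$. Since $f$ is integer valued, the side constraint holds exactly when $f_1(x)\ge0$. The unique optimum is thus $x^*=(N/2)(e_{i_1}+e_{i_2})$.

Normalize $\lambda$ to lie in $\Theta$, and put $t=|\lambda_1-\lambda_2|$. By (a) and (b),
$$\lambda\cdot z(x^*)\ge-N\sigma\ell\,(\sqrt2\,\lambda_1+\lambda_2/10)\ge-N\sigma\ell\,(0.76+t).$$
For one of the two halves, every $x$ supported on its cheap indices has
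$$\lambda\cdot z(x)\le-Nt/2-0.9\,N\sigma\ell<\lambda\cdot z(x^*).$$
By (c), the number of these solutions is at least $(n^{0.18}/N)^N\ge n^{0.08N}\ge\exp(0.008\,\ell/\sigma)$. □

In this range of $\sigma$, Theorem 3.1 with $d=2$, $N\le n$, and $\varepsilon=1/n$ gives $\log K=O(\sqrt{\log n}/\sigma)$. The two bounds agree up to a constant factor in the exponent.

The example also shows that the exchange property cannot simply be omitted. Replace every variable by $t=\lfloor n^{1/5}\rfloor$ copies that are forced to be equal. Give each copy the coefficients of the original, multiply the constant terms by $t$, and perturb with $\sigma=1$. After division by $t$, this is the instance of Theorem 7.1 with $\sigma=t^{-1/2}$. The new problem has at most $n^{6/5}$ variables and unperturbed coefficients in $\{0,\pm1\}$, and its solutions are easy to rank. Yet, with probability tending to one, it has a Pareto optimal solution whose rank is $\exp(\Omega(n^{1/10}))$ under every weighted sum.
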